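# A Sharp Bound on the Number of Cells Crossed by a Rank-Two Reverse Convex Constraint with Integral Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we analyze the path followed by the algorithm of Kuno and Yamamoto for linear programs with a rank-two reverse convex constraint. The path is a convex curve running through the cells of a two-parameter linear program. Suppose that the polytope, the objective and the two linear forms in the constraint are integral, and that each of the three forms varies by at most $K$ on the polytope. We prove that the curve meets $O(K\log^{2/3}K)$ cells, and that a linear multiplicative constraint can attain this order. By comparison, a straight line meets $O(K)$ cells, and the total number of cells can be of order $K^{3/2}$. Under the nondegeneracy assumption of the algorithm, the upper bound also holds for its dual pivot iterations. The main tool is a zone theorem: in a three-dimensional lattice polytope of volume $V$, the facets meeting the boundary of a convex cylinder have $O(V^{1/3}\log^{2/3}(V+2))$ vertices.

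**Key words:** Global optimization, Reverse convex program, Parametric simplex algorithm, Lattice polytope, Zone theorem.

## 1. Introduction

In this paper, we study the work needed to solve the rank-two reverse convex program

$$\text{maximize}\{c^{\mathrm T}x \mid x\in X,\ g(d_1^{\mathrm T}x,d_2^{\mathrm T}x)\le 0\}, \tag{1.1}$$

where $X\subseteq\mathbb R^n$ is a polytope and $g$ is nondecreasing and strictly quasiconcave. The best known case has a linear multiplicative constraint with positive factors:

$$\text{maximize}\{c^{\mathrm T}x \mid x\in X,\ (d_1^{\mathrm T}x)(d_2^{\mathrm T}x)\le d_0\}. \tag{1.2}$$

Even this case is NP-hard [13].

Thach et al. [16] and Pferschy and Tuy [14] gave approximate methods for such problems. Kuno and Yamamoto [12] gave an exact one, called GLOBAL. Fixing $\xi=(d_1^{\mathrm T}x,d_2^{\mathrm T}x)$ turns (1.1) into a linear program whose optimal value is affine on each of finitely many polygons, the *cells*. GLOBAL follows the convex curve $g(\xi)=0$ and makes a dual pivot when it passes from one cell to another. Its authors proved finiteness and reported small pivot counts, but gave no quantitative bound. We ask how many cells the curve can meet when the data are integral, as they are in network flow and matching problems.

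Let each of $c^{\mathrm T}x$, $d_1^{\mathrm T}x$ and $d_2^{\mathrm T}x$ vary by at most $K\ge2$ on $X$. The cells are projections of facets of a lattice polytope of volume $V\le K^3$. Andrews' theorem [1] (see [8] for a recent treatment) therefore bounds their total number by $O(V^{1/2})=O(K^{3/2})$. This is the best earlier bound we know for our question, and by Bárány and Larman [3] it cannot be improved as a count of all cells. Related work includes average-case analyses of other parametric simplex algorithms [11], counts of critical regions for parametric objectives [6, 15], and zone theorems for arrangements of curves [9].

We show that, if $c,d_1,d_2$ and the vertices of $X$ are integral, the largest possible number of cells met by the curve is

$$\Theta\bigl(K\log^{2/3}K\bigr).$$

The upper bound is uniform in $n$, $X$ and $g$, and the lower bound holds already for (1.2). The logarithmic factor is caused by the bending of the curve, since a line meets only $O(K)$ cells. The upper bound carries over to the pivot iterations of GLOBAL on nondegenerate instances. On degenerate instances, it bounds the number of linear programs and line searches in a variant of GLOBAL.

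Several ingredients are classical. Summing cube roots of volumes by Hölder's inequality is the usual route to estimates of the Jarník–Andrews type [1, 10]. Our treatment of the curve uses a Whitney-type decomposition and the standard packing argument for porous sets. The use of the flatness theorem in the lower bound follows [3], and the dual inequalities arising there resemble those used for rational points near curves [5].

The paper proceeds as follows. In section 2, we express the question in terms of a lattice polytope. In section 3, we count the vertices of the facets met by a plane. In section 4, we pass from planes to convex cylinders and apply the result to (1.1). Instances attaining the bound are constructed in section 5.

## 2. Lattice structure of the problem

We write the problem as

$$
[\mathrm P]\left|\begin{array}{ll}\text{maximize}& c^{\mathrm T}x\\ \text{subject to}& x\in X,\quad g(d_1^{\mathrm T}x,d_2^{\mathrm T}x)\le0,\end{array}\right.
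$$

where $X=\{x\mid Ax=b,\ x\ge0\}$ is nonempty and bounded. Let

$$Q=\{(d_1^{\mathrm T}x,\,d_2^{\mathrm T}x,\,c^{\mathrm T}x)\mid x\in X\}.$$

We denote its points by $(\xi,z)$ and its projection onto the $\xi$-plane by $\Xi$. As in [12], the function $g$ is continuous, nondecreasing and strictly quasiconcave on an open convex set $\Xi^\circ\supseteq\Xi$, and

$$\text{no maximizer of } c^{\mathrm T}x \text{ over } X \text{ is feasible to [P]}. \tag{2.1}$$

The set $\Xi^*=\{\xi\in\Xi\mid g(\xi)=0\}$ of *active points* is then the part in $\Xi$ of the boundary of the open convex set $\{\xi\in\Xi^\circ\mid g(\xi)>0\}$. Every optimal solution lies over an active point [12, section 2].

The function $\varphi(\xi)=\max\{z\mid(\xi,z)\in Q\}$ is concave on $\Xi$. A *cell* is a maximal polygon on which $\varphi$ is affine, i.e. the projection of an upper facet of $Q$.

ASSUMPTION 2.1. The vectors $c,d_1,d_2$ and the vertices of $X$ are integral, and $\dim Q=3$.

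The last condition only excludes problems with at most one cell. Until section 4.4, $Q$ may be any three-dimensional polytope with vertices in $\mathbb Z^3$. Let

$$V=\operatorname{vol}Q\ge1/6,\qquad \rho(V)=V^{1/3}\log^{2/3}(V+2).$$

Logarithms are to base two, and all implied constants are absolute. We will use three known facts.

**(F1)** A convex polygon with $t$ vertices, all in $\mathbb Z^2$, has area $\Omega(t^3)$ [1].

**(F2)** A convex body $B\subseteq\mathbb R^3$ lies in a parallelepiped of volume $O(\operatorname{vol}B)$ having a face parallel to a prescribed plane. Alternatively, we may prescribe the direction of an edge. Indeed, by John's theorem [4], an affine image of $B$ lies between concentric balls of radii 1 and 3, and a cube of any orientation can be circumscribed about the larger ball.

**(F3)** If a convex body in $\mathbb R^3$ contains no point of a lattice, then some nonzero vector of the dual lattice, regarded as a linear form, varies by $O(1)$ on the body. This is the flatness theorem [4].

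We call a convex body *solid* if its integer points are not coplanar, and *flat* otherwise. A solid body has volume at least $1/6$.

LEMMA 2.2. *If a coplanar set $S$ of vertices of $Q$ lies in a solid body $B$, then $\#S=O((\operatorname{vol}B)^{1/3})$.*

*Proof.* We may suppose $\#S\ge3$. By (F1), the polygon $\operatorname{conv}S$ has area $\Omega((\#S)^3)$ relative to the lattice in its plane. The body $B$ contains an integer point off this plane. It therefore contains a pyramid whose volume is at least one third of that area. □

LEMMA 2.3. *Let a set $S$ of vertices of $Q$ lie in a solid body $B$ and be partitioned into a sequence of coplanar blocks. Then there are disjoint noncoplanar sets $G_1,\dots,G_r$, each a union of consecutive blocks, such that*

$$\#S=O\Bigl((\operatorname{vol}B)^{1/3}+\sum_{i=1}^r(\operatorname{vol}\operatorname{conv}G_i)^{1/3}\Bigr).$$

*Proof.* Collect blocks in order until their union ceases to be coplanar, call this union $G_1$, and start again. Each $G_i$ is the union of two coplanar sets in the solid body $\operatorname{conv}G_i$. What remains at the end is coplanar and lies in $B$. Apply Lemma 2.2 to all these coplanar sets. □

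We refer to the $G_i$ as *runs*.

## 3. Facets met by a plane

Let us begin with vertices whose distances from the plane are comparable.

LEMMA 3.1. *Let $B$ be a solid parallelepiped and $E$ one of its six faces. Let $S$ be a set of vertices of $Q$ in the half of $B$ farther from $E$, each belonging to a facet that meets $E$. Then $\#S=O((\operatorname{vol}B)^{1/3})$.*

*Proof.* Choose affine coordinates $(s,t,h)$ in which $B=[0,1]^3$ and $E$ is the face $h=0$. For each $v\in S$, choose a facet containing $v$ and a point $p(v)\in E$. Let $q(v)$ be the point of the segment $p(v)$–$v$ at height $h=1/2$.

The chosen facet is not horizontal. After splitting $S$ into four subsets and applying symmetries of the square, we may suppose that its inequality is

$$t\le\alpha_vs+\beta_vh+\gamma_v,\qquad|\alpha_v|\le1 .$$

For $u,v\in S$, let $(\Delta s,\Delta t,0)$ be either $p(u)-p(v)$ or $q(u)-q(v)$. The two facet inequalities give

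$$\alpha_u\Delta s\le\Delta t\le\alpha_v\Delta s. \tag{3.1}$$

If $\alpha_u=\alpha_v$, then $p(u)$ and $q(u)$, and hence $u$, lie in the plane of the facet chosen for $v$. Vertices with equal $\alpha$ thus form a coplanar block. We order the blocks by $\alpha$ and apply Lemma 2.3.

For a run $G$, let $\theta_G$ be the length of the range of $\alpha$ on $G$. Let $\lambda_G$ be the sum of the lengths of the ranges of $s$ on $p(G)$ and on $q(G)$. By (3.1), $\alpha_u<\alpha_v$ implies $\Delta s\ge0$. The ranges belonging to different runs therefore have disjoint interiors, and

$$\sum_G\theta_G\le2,\qquad\sum_G\lambda_G\le2 .$$

Fix $v\in G$. Each $u\in G$ equals $(1-\tau)p(u)+\tau q(u)$ for some $\tau\in[1,2]$. Let $(s',t',0)$ be its difference from $(1-\tau)p(v)+\tau q(v)$. From (3.1),

$$|s'|\le2\lambda_G,\qquad|t'-\alpha_vs'|\le2\theta_G\lambda_G .$$

Hence $G$ lies in a parallelepiped of volume $8\lambda_G^2\theta_G\operatorname{vol}B$. Hölder's inequality gives $\sum_G\lambda_G^{2/3}\theta_G^{1/3}\le2$, and the assertion follows. □

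THEOREM 3.2. *Let $B$ be a solid body and $\Lambda$ any plane. The number of vertices of $Q$ that lie in $B$ and belong to a facet meeting $\Lambda$ is $O((\operatorname{vol}B)^{1/3})$.*

*Proof.* By (F2), enclose $B$ in a parallelepiped of volume $W=O(\operatorname{vol}B)$ with a face parallel to $\Lambda$. The plane $\Lambda$ divides it into at most two parallelepipeds. The facet in question joins the vertex to $\Lambda$, so it meets a face of the parallelepiped containing the vertex. It suffices to count the set $S$ of vertices associated with one parallelepiped and one face $E$.

Use the coordinates of Lemma 3.1, and let $S(\eta)=\{v\in S\mid h(v)\le\eta\}$ for $\eta=1,\frac12,\frac14,\dots$. Let $\eta_0$ be the largest of these numbers for which $S(\eta_0)$ is coplanar. It exists because $S(\eta)\subseteq E$ for small $\eta$. Lemma 2.2, applied in $B$, gives $\#S(\eta_0)=O(W^{1/3})$.

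For $\eta>\eta_0$, the parallelepiped $[0,1]^2\times[0,\eta]$ is solid. Lemma 3.1 gives

$$\#\bigl(S(\eta)\setminus S(\eta/2)\bigr)=O\bigl((\eta W)^{1/3}\bigr).$$

Summing the geometric series completes the proof. □

The edges of any family of facets form a planar graph. A bound on the vertices of the family therefore also bounds its edges and facets, up to a factor three. Taking $B=Q$ and $\Lambda$ vertical, we see that a line meets $O(V^{1/3})$ cells.

## 4. Facets met by a convex cylinder

Let $\pi$ be a linear map of $\mathbb R^3$ onto $\mathbb R^2$, and let $C\subseteq\mathbb R^2$ be convex. The *zone* of $C$ consists of the facets $F$ of $Q$ with $\pi(F)\cap\partial C\ne\emptyset$. By (F2), we can choose affine coordinates $(\xi,z)$ such that $\pi(\xi,z)=\xi$ and $Q\subseteq[0,1]^3$, where this cube has volume $W=O(V)$. Volumes and integer points in space will still refer to the original coordinates.

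We first simplify $C$. Replacing it by the closure of $C\cap[-1,2]^2$ does not change the zone. If it then has no interior, Theorem 3.2 bounds the number of vertices of the zone by $O(V^{1/3})$.

Otherwise, take smooth strictly convex bodies $C^-\subseteq\operatorname{int}C$ and $C^+\supseteq C$ close to $C$. Let $F$ be in the zone of $C$. If $\pi(F)\not\subseteq\partial C$, then $\pi(F)$ contains a point in the interior or in the exterior of $C$. For sufficiently close approximations, $F$ is therefore in the zone of $C^-$ or of $C^+$. If $\pi(F)\subseteq\partial C$, each vertex of $F$ also belongs to a nonvertical facet, to which the preceding case applies.

We may thus suppose that $C$ is smooth and strictly convex, with perimeter at most 16.

### 4.1. Decomposition of the curve

We measure closed arcs $I\subseteq\partial C$ by

$$|I|=\frac12\left(\frac{\text{length of }I}{\text{length of }\partial C}+\frac{\text{turning angle of }I}{2\pi}\right),$$

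and use this measure to identify $\partial C$ with $\mathbb R/\mathbb Z$. If $|I|\le1/8$, the arc turns by at most a right angle. Its chord and its two end tangents then bound a closed triangle $T(I)$, with base $O(|I|)$ and height $O(|I|^2)$. We have

$$T(I)\cap\partial C=I,\qquad T(I)\cap C=\operatorname{conv}I,\qquad T(J)\subseteq T(I)\ \text{ for }J\subseteq I .$$

The *standard arcs of level* $j$ are $[i2^{-j},(i+2)2^{-j}]$, $0\le i<2^j$. Their measures sum to 2, and every arc of measure at most $2^{-j}$ lies in one of them. We use the levels $4\le j\le L$, where $L\ge5$ is the least integer for which every $T(I)\times[0,1]$ of level $L$ has volume less than $1/6$. Thus $L=O(\log(V+2))$.

Arc $i$ of level $j+1$ lies in arc $\lfloor i/2\rfloor$ of level $j$, which we call its *parent*. If no member of a family of standard arcs is an ancestor of another, their first halves do not overlap, and so their measures sum to at most 2.

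For a standard arc $I$ and $k=1,\dots,L$, define the *piece*

$$B(I,k)=T(I)\times\Bigl[\frac{k-1}{L},\frac kL\Bigr],\qquad\operatorname{vol}B(I,k)=O(W|I|^3/L). \tag{4.1}$$

All pieces of level $L$ are flat.

LEMMA 4.1. *The flat pieces together contain $O(W^{1/3}L^{2/3})$ vertices of $Q$.*

*Proof.* For fixed $k$, flatness passes from an arc to its descendants. We need only count in the topmost flat pieces, whose arcs have total measure at most 2.

If such a piece $B(I,k)$ has level greater than 4, the piece of the parent is solid. By Lemma 2.2 and (4.1), $B(I,k)$ contains $O(|I|(W/L)^{1/3})$ vertices. The sum over $I$ and $k$ is $O(W^{1/3}L^{2/3})$.

Now fix one of the sixteen arcs $I$ of level 4. Assign each vertex in its flat pieces to the lowest such piece containing it. This gives at most $L$ coplanar blocks, ordered by height. Apply Lemma 2.3 with $B=Q$. There are at most $L$ runs, and their convex hulls lie in $Q$ and have disjoint interiors. Hölder's inequality gives the bound $O(V^{1/3}L^{2/3})$. □

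Consider next a vertex $v$ of the zone such that $\pi(v)$ lies in no standard triangle. A facet through $v$ has a projection reaching $\partial C$, and this projection meets a side of a triangle of level 4. By Theorem 3.2, applied to 48 vertical planes, there are $O(V^{1/3})$ such vertices.

Discard these vertices and those of Lemma 4.1. Assign each remaining vertex $v$ of the zone to a standard arc $I$ of the largest level such that $\pi(v)\in T(I)$. This level is less than $L$, and hence

$$\pi(v)\notin T(J)\quad\text{for every arc }J\text{ with }|J|\le|I|/4. \tag{4.2}$$

In particular, $\pi(v)\notin\partial C$. We call $v$ *inner* if $\pi(v)\in\operatorname{int}C$, and *outer* otherwise.

Each vertex is also the highest or the lowest point of $Q$ on its vertical line. By symmetry, we count only the highest ones, and we count inner and outer vertices separately. For the kind being counted, let $S_I$ be the set assigned to $I$. Let $w_I$ be the length of the range of $z$ on $S_I$, with $w_I=0$ if $S_I$ is empty.

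LEMMA 4.2. $\#S_I=O\bigl(|I|\,W^{1/3}(w_I+1/L)^{1/3}\bigr)$.

*Proof.* Suppose $S_I\neq\emptyset$. The set $S_I$ lies in a union $B$ of consecutive pieces over $T(I)$, of total height at most $w_I+2/L$. The prism $B$ is solid, because no piece containing a point of $S_I$ is flat.

Divide $I$ into four arcs $J_1,\dots,J_4$ of equal measure. For $v\in S_I$, the projection of some facet through $v$ contains a segment from $\pi(v)$ to $\partial C$. By (4.2), this segment starts in $T(I)$ and outside every $T(J_i)$. It ends outside $T(I)$ or in some $T(J_i)$. Hence it meets one of the fifteen sides of these five triangles. Apply Theorem 3.2 to $B$ and the vertical planes through the sides. □

### 4.2. Role of the level sets

The trivial estimate $w_I\le1$ would give $O(W^{1/3}L)$ vertices in all. The next lemma shows that the $L$ levels must share the available height.

LEMMA 4.3. $\sum_I|I|\,w_I=O(1)$, *where the sum is over all standard arcs.*

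*Proof.* Fix $z_0\in[0,1]$, and let $D$ be the projection of $Q\cap\{z\ge z_0\}$. It is compact and convex. For $v\in S_I$, we have $\pi(v)\in D$ if and only if $z(v)\ge z_0$.

Let $\mathcal F$ consist of the standard arcs $I$ such that $\pi(S_I)$ has a point in $D$ and a point outside $D$. The set of $z_0$ for which $I\in\mathcal F$ has length $w_I$. By integration over $z_0$, it suffices to prove

$$\sum_{I\in\mathcal F}|I|=O(1). \tag{4.3}$$

We claim that each $I\in\mathcal F$ meets an arc $E_I$ of measure $|I|/16$ that contains no member of $\mathcal F$.

*Case 4.1: inner vertices.* Take $\xi\in\pi(S_I)\setminus D$. Some closed half plane with $\xi$ on its boundary misses $D$. It cuts from $\partial C$ an arc $J$ such that $\xi\in\operatorname{conv}J$ and $D\cap\operatorname{conv}J=\emptyset$. By (4.2), $|J|>|I|/4$.

Since $\xi\in\operatorname{conv}I$ and disjoint arcs have disjoint convex hulls, $J$ meets $I$. The convex hull of each member of $\mathcal F$ meets $D$, so $J$ contains no member. A suitable subarc of $J$ serves as $E_I$.

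*Case 4.2: outer vertices.* Take $\xi\in\pi(S_I)\cap D$. Let $J$ be the arc visible from $\xi$, including the two points of tangency. Then $J\subseteq I$, and $\xi$ is the apex of $T(J)$. By (4.2), $|J|>|I|/4$.

Suppose that $J$ contains three disjoint members $I_1,I_2,I_3$ of $\mathcal F$, in this order. Choose $\eta^1\in T(I_1)\cap D$ and $\eta^3\in T(I_3)\cap D$. The point $\xi$ lies on or beyond every tangent to $J$, so each $T(I_i)$ lies in the triangle spanned by $\xi$ and the chord of $I_i$. Every ray from $\xi$ through $T(I_2)$ therefore meets the segment $\eta^1$–$\eta^3$. Moreover, the line through the chord of $I_2$ separates $\xi$ and $T(I_2)$ from that segment. It follows that

$$T(I_2)\subseteq\operatorname{conv}\{\xi,\eta^1,\eta^3\}\subseteq D,$$

contrary to $I_2\in\mathcal F$. Thus, among any three disjoint subarcs of $J$ of measure $|I|/16$, one serves as $E_I$.

To deduce (4.3), suppose that a point $s$ lies in the middle thirds of both $E_I$ and $E_J$, where $I,J\in\mathcal F$. In $\mathbb R/\mathbb Z$, the whole of $J$ is within distance $2|J|$ of $s$, while $E_I$ contains all points within distance $|I|/48$ of $s$. Since $J\not\subseteq E_I$, we have $|J|>|I|/96$. The same holds with $I$ and $J$ interchanged.

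The arcs $I$ for which the middle third of $E_I$ contains $s$ thus belong to at most seven levels. There are $O(1)$ of them on each level, since each lies within distance $2|I|$ of $s$. The middle thirds have measures $|I|/48$ and cover every point $O(1)$ times, which proves (4.3). □

### 4.3. Size of the zone

Combining the three lemmas, we obtain the zone theorem.

THEOREM 4.4. *Let $Q$ be a three-dimensional polytope of volume $V$ with vertices in $\mathbb Z^3$. For every linear map $\pi$ of $\mathbb R^3$ onto $\mathbb R^2$ and every convex set $C\subseteq\mathbb R^2$, the zone of $C$ has $O(V^{1/3}\log^{2/3}(V+2))$ vertices, edges and facets.*

*Proof.* The discarded vertices number $O(W^{1/3}L^{2/3})$. Since $\sum_I|I|\le2L$, Hölder's inequality and Lemma 4.3 give

$$\sum_I|I|\Bigl(w_I+\frac1L\Bigr)^{1/3}\le\Bigl(\sum_I|I|\Bigr)^{2/3}\Bigl(\sum_I|I|\Bigl(w_I+\frac1L\Bigr)\Bigr)^{1/3}=O(L^{2/3}).$$

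By Lemma 4.2, the remaining vertices also number $O(W^{1/3}L^{2/3})$. Edges and facets are bounded by planarity. □

### 4.4. Work needed to solve [P]

Let us return to the coordinates of section 2. Algorithm GLOBAL uses three procedures. LOCAL follows $\Xi^*$. START1 and START2 find starting points for it by maximizing $c^{\mathrm T}x$ and minimizing $d_2^{\mathrm T}x$, respectively, with $d_1^{\mathrm T}x$ as an increasing parameter. After finding an initial basis, each procedure makes at most one dual pivot per iteration of its loop.

By a *line search* we mean the determination of the parts of a segment on which $g>0$ and $g=0$. For (1.2), this amounts to solving a quadratic equation.

THEOREM 4.5. *Under (2.1) and Assumption 2.1, the following hold.*

*(i) The cells meeting $\Xi^*$, together with their edges and vertices, number $O(\rho(V))$.*

*(ii) If the nondegeneracy assumption of [12] also holds, the loops of LOCAL, START1 and START2 are iterated $O(\rho(V))$ times in the whole of GLOBAL.*

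*(iii) With or without nondegeneracy, [P] can be solved exactly by $O(\rho(V))$ linear programs and line searches.*

*If each of the three linear forms varies by at most $K\ge2$ on $X$, then $\rho(V)=O(K\log^{2/3}K)$.*

*Proof.* (i) Apply Theorem 4.4 with $C=\{\xi\in\Xi^\circ\mid g(\xi)>0\}$.

(ii) Under nondegeneracy, the parametric linear programs have unique solutions, and each cell in the sense of [12] is the image of a two-dimensional face of $X$ [12, Lemma 3.1]. These cells therefore coincide with ours. Each iteration of LOCAL handles a new active point on an edge of a cell, and an edge carries at most two such points [12, proof of Lemma 3.4]. Thus (i) bounds the iterations of LOCAL, and also the number of procedure calls.

Except for the last iteration of each call, an iteration of START1 passes a new vertex of the projection of $Q$ onto the $(\xi_1,z)$-plane. Likewise, an iteration of START2 passes a new vertex of $\Xi$. Theorem 4.4, with $C$ equal to the projection itself, bounds the number of these vertices.

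(iii) A polygon with $t$ vertices, given as a linear image of a face of $X$, can be computed by $O(t)$ linear programs [2]. The cell on a given side of a known edge is found by a gift-wrapping step [7]. Namely, take affine functions $\ell$ and $e$ such that $\ell=\varphi$ and $e=0$ on the edge, with $e>0$ on that side. Minimize $\tau$ subject to $\varphi\le\ell+\tau e$ on $\Xi$. By duality, this is one linear program, and it gives the plane of the required facet.

Compute $\Xi$, then the graph of $\varphi$ over one of its sides, and then a cell adjoining that side. Starting from this cell, explore the cells by crossing every interior edge that meets $\Gamma=\partial\Xi\cup\Xi^*$.

By monotonicity of $g$, the set $\Xi^*$ cannot be a closed curve in the interior of $\Xi$. Every component of $\Xi^*$ therefore reaches $\partial\Xi$, and $\Gamma$ is connected. Once a cell containing a point of $\Gamma$ is reached, all cells containing that point are reached. Hence we find exactly the cells meeting $\Gamma$. By Theorem 4.4, this takes $O(\rho(V))$ linear programs and line searches.

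If [P] is feasible, one of these cells contains an optimal active point. Some line through that point misses the open convex set $\{g>0\}$. Along this line we can move to the boundary of the cell without decreasing $\varphi$. It therefore suffices to take the best feasible point on the edges found, and to recover $x$ by one more linear program.

The last assertion follows from $V\le K^3$. □

## 5. Worst-case instances

We will now show that the factor $\log^{2/3}K$ is necessary. We attach fans of edges to a hyperbola at $L=\Theta(\log K)$ scales. Each scale uses a fraction $1/L$ of the range of the objective and contributes $\Omega(KL^{-1/3})$ edges.

### 5.1. Generation of a fan of lattice points

LEMMA 5.1. *Let $R$ be sufficiently large, and let $M$ be a $3\times3$ matrix with singular values in $[R^{0.9},R]$. Then $M^{-1}\mathbb Z^3$ contains a set of $\Omega(|\det M|^{1/3})$ points of the form $q(1,t,s)$, with*

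$$1\le q\le2,\qquad1/4\le t\le3/4,\qquad|s|\le2,$$

*having the following property. For each point, some inequality $s\le\sigma+\mu t$ with $|\sigma|+|\mu|\le6$ holds with equality at that point and strictly at all the others.*

*Proof.* Let $N=\lfloor\delta|\det M|^{1/3}\rfloor$, where $\delta\in(0,1)$ is a small constant, and let $\epsilon=1/(3N)$. Choose $a,b,\tau$ independently and uniformly in $[0,1]$, and put

$$\psi(t)=a+bt-t^2,\qquad t_i=\tfrac13+(i+\tau)\epsilon,\quad i=0,\dots,N-1 .$$

Let $\ell_i$ be the tangent to $\psi$ at $t_i$, and consider the convex bodies

$$U_i=\{q(1,t,s)\mid1\le q\le2,\ |t-t_i|\le\epsilon/4,\ |s-\ell_i(t)|\le\epsilon^2/8\}.$$

On $U_j$ with $j\ne i$, we have

$$\ell_i(t)-\ell_j(t)=(t-t_i)^2-(t-t_j)^2\ge\epsilon^2/2 .$$

Hence $s-\ell_i(t)$ is at most $-3\epsilon^2/8$ on $U_j$, whereas it is at least $-\epsilon^2/8$ on $U_i$. Any set with at most one point from each $U_i$ therefore has the required property, with $\mu=\psi'(t_i)$, $|\mu|\le2$ and $|\sigma|\le4$. It remains to find $a,b,\tau$ for which half of the $U_i$ contain a lattice point.

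Choose $i$ at random as well, so that $t_i$ is uniform in $[1/3,2/3]$ and independent of $a,b$. If $U_i$ has no lattice point, (F3) gives a nonzero $y\in M^{\mathrm T}\mathbb Z^3$ such that

$$|y_1+y_2t_i+y_3\psi(t_i)|=O(1),\quad|y_2+y_3\psi'(t_i)|=O(N),\quad|y_3|=O(N^2). \tag{5.1}$$

Let $\|y\|$ be the maximum norm. Since $|\psi|,|\psi'|\le2$ on $[1/3,2/3]$, condition (5.1) implies $\|y\|=O(N^2)$. Also $\|y\|=\Omega(R^{0.9})$. We claim that a fixed $y$ satisfies (5.1) with probability $O(N/\|y\|^2)$.

Suppose first that $|y_3|\ge\|y\|/10$. The second condition has probability $O(N/\|y\|)$ over $b$. Given $b$, the first has probability $O(1/\|y\|)$ over $a$.

Suppose next that $|y_3|<\|y\|/10$. For large $R$, the first condition forces $|y_2|\ge\|y\|/2$. Then $|y_2+y_3\psi'(t)|\ge0.3\|y\|$ throughout $[1/3,2/3]$. The first condition thus has probability $O(1/\|y\|)$ over $t_i$, and the second forces $\|y\|=O(N)$. The claim follows.

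We now sum over $y$. There are $O(R^{0.3})$ vectors with $\|y\|\le R$. As $N\le R$, they contribute $O(R^{0.3}NR^{-1.8})=O(R^{-0.5})$.

If $\|y\|>R$, every point of the fundamental cell $y+M^{\mathrm T}[0,1]^3$ has norm at most $3\|y\|$. These vectors therefore contribute

$$O\Bigl(\frac N{|\det M|}\int_{\|y\|\le O(N^2)}\frac{dy}{\|y\|^2}\Bigr)=O\Bigl(\frac{N^3}{|\det M|}\Bigr)=O(\delta^3).$$

For small $\delta$ and large $R$, the total is less than $1/2$, as required. □

### 5.2. Arrangement of the fans along a hyperbola

For large $K$, let $k=\lfloor K/2\rfloor$ and $L=\lfloor(\log k)/40\rfloor$. We work with the lattice

$$\mathcal L=\tfrac1k\mathbb Z\times\tfrac1k\mathbb Z\times\tfrac Lk\mathbb Z$$

and the hyperbola $\gamma(t)=(t,1/t)$. Let $\mathcal D$ consist of the dyadic subintervals of $[1,2]$ of length at least $2^{-L}$. In this section, $|I|$ denotes ordinary length. For $J=[a,b]\in\mathcal D$, define

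$$u_J(\xi)=\frac{a+b-\xi_1-ab\,\xi_2}{(b-a)^2},\qquad\text{so that}\quad u_J(\gamma(t))=\frac{(t-a)(b-t)}{t\,(b-a)^2}.$$

Put

$$\varphi_0=-\sum_{J\in\mathcal D}\max\{0,u_J\}.$$

Let $I=[a,b]\in\mathcal D$ have length greater than $2^{-L}$, midpoint $m$, and halves $I'=[a,m]$ and $I''=[m,b]$. The triangle $\Delta_I$ with corners $\gamma(a),\gamma(m),\gamma(b)$ has area $\Theta(|I|^3)$. Checking its corners, we see that on $\Delta_I$

$$0\le u_J\le1/4\ \text{ if }J\supseteq I,\qquad u_J\le0\ \text{ otherwise}. \tag{5.2}$$

Hence $\varphi_0$ agrees on $\Delta_I$ with the affine function $\ell_I=-\sum_{J\supseteq I}u_J$, and takes values there in $[-L/4,0]$. We introduce the affine coordinates

$$\alpha=-u_{I'}(\xi),\qquad\beta=-u_{I''}(\xi),\qquad\zeta=z-\ell_I(\xi).$$

Their origin is $p_I=(\gamma(m),\varphi_0(\gamma(m)))$. Evaluating at the corners again gives

$$u_I=\frac1{4m}\Bigl(1-\frac b2\alpha-\frac a2\beta\Bigr),\qquad\Delta_I=\{\alpha\ge0,\ \beta\ge0,\ u_I\ge0\}. \tag{5.3}$$

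With $\kappa=1/256$, we map the vector $q(1,t,s)$ linearly to

$$(\alpha,\beta,\zeta)=\kappa q\,\bigl(t,\ 1-t,\ \tfrac12+\tfrac s{24}\bigr).$$

Let $M_I$ send $q(1,t,s)$ to the resulting displacement from $p_I$, written in the standard basis of $\mathcal L$. Since $|\ell_I|\le L/4$ on $\Delta_I$, the norm of $M_I$ is at most $R$, a suitable constant multiple of $k$. Also,

$$|\det M_I|=\Theta(k^3|I|^3/L).$$

The least singular value is therefore $\Omega(k8^{-L}/L)=\Omega(k^{0.925}/L)$, which exceeds $R^{0.9}$ for large $k$. Lemma 5.1 supplies a set $P_I\subseteq p_I+\mathcal L$ with

$$\#P_I=\Omega(k|I|L^{-1/3}). \tag{5.4}$$

Its points satisfy $\alpha,\beta\ge\kappa/4$, $\alpha+\beta\le2\kappa$ and $0\le\zeta\le2\kappa$. We call $P_I\cup\{p_I\}$ the *fan* of $I$. By (5.3), each of its points satisfies

$$\xi\in\Delta_I,\qquad u_I(\xi)\ge1/16,\qquad\varphi_0(\xi)\le z\le\varphi_0(\xi)+1/128. \tag{5.5}$$

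To all these fans we add the point $o=(1,2,0)\in\mathcal L$. Every $u_J$ is negative at $(1,2)$, so $o$ lies on the graph of $\varphi_0$.

LEMMA 5.2. *For each $v\in P_I$, there is a plane $z=h_v(\xi)$ of slope $O(4^L)$ through $p_I$ and $v$ that passes strictly above the other points of $P_I$. It passes at least $1/128$ above $o$ and above every point of the other fans.*

*Proof.* The inequality of Lemma 5.1 becomes $\zeta\le\theta'\alpha+\theta''\beta$, where

$$\theta'=\tfrac12+\tfrac{\sigma+\mu}{24},\qquad\theta''=\tfrac12+\tfrac\sigma{24}.$$

Both numbers lie in $[1/4,3/4]$. The first assertion holds for $h_v=\ell_I+\theta'\alpha+\theta''\beta$.

Write $h_v=-\sum_J\theta_Ju_J$. Here $\theta_J=1$ for $J\supseteq I$, $\theta_{I'}=\theta'$, $\theta_{I''}=\theta''$, and the other coefficients vanish. Then

$$h_v-\varphi_0=\sum_{J\in\mathcal D}\bigl(\max\{0,u_J\}-\theta_Ju_J\bigr),$$

and every term is nonnegative.

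Consider a point in the fan of $J\ne I$. If $J\not\supseteq I$, then $\theta_J\le3/4$, and the term of $J$ is at least $1/64$ by (5.5). If $J\supsetneq I$, then $u_I\le0$ at the point by (5.2), so $|\alpha|+|\beta|\ge1$ by (5.3). The terms of $I'$ and $I''$ then sum to at least $1/4$. This last argument also applies to $o$. In every case $h_v-\varphi_0\ge1/64$, and (5.5) completes the proof. □

THEOREM 5.3. *For every sufficiently large $K$, there is an instance of (1.2) with positive factors, satisfying (2.1) and Assumption 2.1, such that each of the three linear forms varies by at most $K$ on $X$ and $\Xi^*$ passes through the interiors of $\Omega(K\log^{2/3}K)$ cells. Hence the bounds in Theorems 4.4 and 4.5 (i) are best possible up to a constant factor.*

*Proof.* Translate each fan, together with its planes $h_v$, so that its apex $p_I$ falls in $\mathcal L$. Choose the first two components of the translation in $[-1/k,0)$, and the third of absolute value at most $L/k$. The whole fan then lies in $\mathcal L$, and its apex satisfies $\xi_1\xi_2<1$.

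The values of the $u_J$ and the vertical gaps in Lemma 5.2 change by $O((4^L+L)/k)$, which tends to zero. For large $k$, the gaps remain positive. Also, $P_I$ remains over the interior of $\Delta_I$, where $\xi_1\xi_2>1$. By (5.5), all points other than $o$ still have $z<0$.

Apply the scaling $(\xi,z)\mapsto(k\xi,kz/L)$, which takes $\mathcal L$ to $\mathbb Z^3$. Let $X$ be the standard simplex with one variable for each point. Let $d_1,d_2,c$ list the three coordinates of the points, and put $d_0=k^2$. Then $Q$ is the convex hull of the points. Both factors are positive, and each form varies by at most $2k\le K$. The unique highest point $o$ is infeasible, so (2.1) holds.

By Lemma 5.2, every segment $p_I$–$v$ with $v\in P_I$ is an edge on the upper boundary of $Q$. In particular $\dim Q=3$, since an apex has more than two edges. There are $L$ levels of fans, and their intervals have total length one on each level. By (5.4), the number of these edges is

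$$\nu=\Omega(L\cdot kL^{-1/3})=\Omega(K\log^{2/3}K).$$

Each edge has one end strictly on either side of the hyperbola. Therefore $\Xi^*$ passes through the interior of every cell containing its projection.

A cell has only two edges at a given vertex. There are thus at least $\nu/2$ incidences between these cells and the apexes. The incidence graph is planar, and there are fewer than $2^L=o(\nu)$ apexes. Hence there are $\Omega(\nu)$ such cells. The last assertion follows from $V\le K^3$. □

REMARK. No basis is optimal at interior points of two different cells. On these instances, any simplex procedure that follows the whole of $\Xi^*$ must therefore visit $\Omega(K\log^{2/3}K)$ bases, however it breaks ties. GLOBAL can bypass active points only in START1, which is not called here because the leftmost vertex $o$ is infeasible. We do not claim that the instances satisfy the nondegeneracy assumption of [12]. They also have many variables: sharpness is asserted in terms of $K$ and $V$, not of $n$.
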